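# Minimal memory of adaptive laws under magnitude and rate limits: A one-state algorithm and the limits of memoryless projection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many states an adaptive law needs, besides its parameters, to drive the error to zero while the parameters obey magnitude and rate limits. The laws are time invariant and locally Lipschitz, the parameters lie in a known compact convex set, there is no noise, and the regressor is bounded by an unknown constant. For an adaptive control allocator with uncertain effectiveness, and for the standard stable scalar error model, the answer is one. Every memoryless rate limited law admits a periodic solution with nonzero error. If the rate limit is removed, the scalar model, with unknown positive gain, unit nominal static gain and no imaginary zeros, admits a convergent memoryless law exactly when its frequency response has positive real part.

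The upper bound is attained by one explicit law, which searches along a space-filling curve and never reads the regressor. Under any rate limit, it gives bounded signals and zero asymptotic error for a class of detectable systems with a matching parameter in the known set. The class includes output feedback model reference control of minimum phase plants of any known order and relative degree, with unknown sign of the high frequency gain. The transients of this law can be very long. For control allocation, a one-state modification of the conventional projection algorithm that needs no search is also given.

## 1. Introduction

Actuators are limited in magnitude and in rate. In an adaptive loop the actuator command is built from adjustable parameters, so these limits lead to bounds on the parameters and on their derivatives. The projection algorithm enforces a magnitude bound without sacrificing convergence (Pomet & Praly, 1992), and it has been used for this purpose in control allocation (Tohidi, Yildiz & Kolmanovsky, 2020). Rate bounds are harder. Gaudio et al. (2019) treat actuator rate limits by augmenting the plant model. Tohidi and Yildiz (2020) modify the projection operator so that it also bounds the parameter rate. Their guarantee is convergence of the error to a compact set, rather than to zero.

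The gradient law and its projected versions are *memoryless*: the update depends only on the present parameter, error and regressor. The gradient law converges for strictly positive real error models (Parks, 1966). For other models, the established designs add states. The augmented error (Monopoli, 1974) and high-order tuners (Morse, 1992) both use a number of states that grows with the number of parameters; see Annaswamy and Fradkov (2021) for a survey. The classical negative results concern particular laws, such as slow gradient adaptation (Kokotović, Riedle & Praly, 1985) or the signed regressor algorithm (Sethares et al., 1988).

A different tradition replaces the gradient by a search. Mårtensson (1985) stabilizes an unknown plant by moving along a dense curve of controllers, which succeeds because the stabilizing parameters form an open set. In tracking, a single parameter value may be the only one that gives zero error. Tyukin et al. (2008, 2013) develop error-driven searches for such problems. With several unknown parameters they use a dense curve and a dead zone, and obtain a prescribed accuracy.

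The question addressed here is: *how much memory must be added to an adaptive law so that it respects magnitude and rate limits and still drives the error to zero?* For time-invariant, locally Lipschitz laws on a known compact convex set, and without noise, three results are proved.

1. If no bound on the regressor is known, no memoryless rate limited law is convergent, either for the control allocator or for the scalar error model (Theorem 4.2).
2. Without a rate limit, positive realness is necessary for *every* memoryless law, however nonlinear. This is proved for the scalar model with unknown positive gain and no imaginary zeros (Theorem 4.4).
3. One additional state suffices, for any number of parameters and any rate limit. A single law works for all systems satisfying the matching, growth and detectability conditions of Section 3 (Theorem 5.4).

Together, these give the exact minimal memory (Theorem 5.5). The third result needs no passivity, excitation, linear parameterization or regressor measurement. To my knowledge, exact convergence has not been obtained before in this generality, nor has the minimal memory been determined.

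Several ideas are borrowed. The slowing search comes from Mårtensson. The detectability condition is Morse's (1990) tunability. Trapping regions next to an unstable equilibrium appear in Tyukin et al. (2008) and Gorban et al. (2013). Space-filling curves are a standard tool in global optimization (Strongin & Sergeyev, 2000).

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 treats memoryless laws. Section 5 presents the one-state algorithm and the main theorems. Applications are given in Section 6, followed by a summary in Section 7.

## 2. Notations and preliminaries

The Euclidean norm is $|\cdot|$, and $a_+=\max(a,0)$. The set $K\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. A matrix parameter is identified with the vector of its entries, and $\tilde\theta=\theta-\theta^*$. Differential inequalities hold almost everywhere.

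When $K$ is a box with sides $[\underline\theta_i,\overline\theta_i]$, the conventional element-wise projection operator is

$$
\operatorname{Proj}(\theta_i,Y_i)=\begin{cases}Y_i(1-f_i(\theta_i))&\text{if } f_i(\theta_i)>0\text{ and }Y_if_i'(\theta_i)>0,\\ Y_i&\text{otherwise.}\end{cases}
$$

Here $f_i$ is a convex quadratic that equals one at the ends of the side and is nonpositive on a smaller interval. These smaller intervals form the *inner box*. The operator is locally Lipschitz and keeps $\theta$ in $K$. For $\theta\in K$ and $\theta^*$ in the inner box, the definition gives

$$
|\operatorname{Proj}(\theta_i,Y_i)|\le|Y_i|,\qquad \tilde\theta_i\big(\operatorname{Proj}(\theta_i,Y_i)-Y_i\big)\le0.\tag{1}
$$

Besides the Brouwer degree and the lemmas of Gronwall and Barbalat, the following facts are used.

**Lemma 2.1.** *There are a periodic map $\mathcal P$ from $\mathbb R$ onto $K$ and a constant $h>0$ such that $|\mathcal P(u)-\mathcal P(u')|\le h|u-u'|^{1/d}$ for all $u,u'$.*

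*Proof.* There is a curve from $[0,1]$ onto a cube in $\mathbb R^d$ with Hölder exponent $1/d$ (Milne, 1980). Take a cube containing $K$, run the curve forward and backward periodically, and apply the nearest point projection onto $K$. ∎

**Lemma 2.2** (Kalman, 1963). *Let $(A,b,C)$ be a minimal realization of a scalar transfer function $H$, with $A$ Hurwitz and $\operatorname{Re}H(j\omega)\ge0$ for all real $\omega$. Then there are $P=P^T\succeq0$ and a vector $l$ with $A^TP+PA=-ll^T$ and $Pb=C^T$. Consequently $|l^T(j\omega I-A)^{-1}b|^2=2\operatorname{Re}H(j\omega)$.*

**Lemma 2.3** (Wiener's Tauberian theorem; Rudin, 1991, Chapter 9). *Let $y$ be bounded and measurable, and let $k\in L^1(\mathbb R)$ have a nowhere vanishing Fourier transform. If $(k*y)(t)\to0$ as $t\to+\infty$, the same holds with $k$ replaced by any function in $L^1(\mathbb R)$.*

## 3. Problem statement

In the control allocator of Tohidi and Yildiz (2020), a command $v\in\mathbb R^r$ is distributed to $m$ actuators by $u=\theta^Tv$, where $\theta\in\mathbb R^{r\times m}$. The actuators deliver $B\Lambda u$, where $\Lambda$ is diagonal, positive and unknown. The filtered allocation error satisfies

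$$
\dot e=A_me+(B\Lambda\theta^T-I)v,\tag{2}
$$

with $A_m$ Hurwitz. The regressor is $\phi=v$. The matrix $\Lambda$ ranges over a set $\mathcal L$ with two properties:

- For each $\Lambda\in\mathcal L$ there is $\theta^*\in K$ with $B\Lambda\theta^{*T}=I$.
- The set $\mathcal L$ contains $r+1$ distinct scalar multiples of one matrix. This holds whenever $\mathcal L$ has nonempty interior among diagonal matrices.

The standard scalar error model is

$$
\dot x=Ax+b\Lambda\,\phi^T(\theta-\theta^*),\qquad e=Cx,\tag{3}
$$

where $A$ is Hurwitz and $(A,b,C)$ is minimal. We assume that $H(s)=C(sI-A)^{-1}b$ has no zeros on the imaginary axis, and we normalize $H(0)=1$. The unknowns are $\Lambda\in(0,\infty)$ and $\theta^*\in\Omega$. Here $\Omega$ is a nonempty open convex set whose closure lies in the interior of $K$.

For a given bounded regressor, both models belong to the wider class

$$
\dot x=A(\theta)x+f(t,x,\theta),\qquad e=Cx,\tag{4}
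$$

where $x$ and $e$ have any dimensions and the following conditions hold.

- **(A1)** $A(\cdot)$ is Lipschitz on $K$. The map $f$ is measurable in $t$ and locally Lipschitz in $(x,\theta)$, uniformly in $t$.
- **(A2)** For some $\theta^*\in K$ and $L>0$, the matrix $A(\theta^*)$ is Hurwitz and $|f(t,x,\theta)|\le L|\theta-\theta^*|(1+|Cx|)$.
- **(A3)** The pair $(C,A(\theta))$ is detectable for every $\theta\in K$.

We call such a system *tunable*. The matrix $A(\theta)$ may be unstable for $\theta\ne\theta^*$, and the dependence on $\theta$ may be nonlinear.

**Definition 3.1.** An *adaptive law with memory $k$* is a system

$$
\dot\theta=g(\theta,w,e,\phi),\qquad \dot w=g_0(\theta,w,e,\phi),\qquad w\in\mathbb R^k,
$$

with $g$ and $g_0$ locally Lipschitz, such that $\nu^Tg\le0$ whenever $\theta\in\partial K$ and $\nu$ is an outward normal at $\theta$. This condition keeps $\theta$ in $K$. The law has *rate limit* $\rho$ if $|g|\le\rho$. It is *convergent* for a model if the solution is bounded and $e(t)\to0$ for all values of the unknowns, all bounded measurable regressors, and all initial states with $\theta(0)\in K$.

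**Problem statement.** Given $\rho\in(0,\infty]$, what is the least memory of a convergent law with rate limit $\rho$?

## 4. Memoryless algorithms

### 4.1. Laws with a rate limit

Models (2) and (3) have the form

$$
\dot x=Ax+F\,S_\lambda(\theta)\phi,\qquad e=Cx,\tag{5}
$$

where $\lambda$ denotes the unknowns, $S_\lambda$ is a matrix affine in $\theta$, $A$ is Hurwitz, and $C(sI-A)^{-1}F\not\equiv0$. Both satisfy the following condition.

**(R)** For each $\theta\in K$ there is $\lambda$ such that $S_\lambda(\theta)$ has full row rank.

For (3), take $\theta^*\ne\theta$. For (2), note that $c\mapsto\det(cB\Lambda\theta^T-I)$ is a nonzero polynomial of degree at most $r$.

Fix a memoryless law $g(\theta,x,\phi)$ with $|g|\le\rho<\infty$. In this subsection it may read the whole state $x$. By (R) and compactness, there are compact sets $K_1,\dots,K_J$ covering $K$, values $\lambda_1,\dots,\lambda_J$, and $\tau>0$ such that $S_i=S_{\lambda_i}$ has full row rank on the closed $2\rho\tau$-neighborhood of $K_i$. On that neighborhood, put $S_i^+=S_i^T(S_iS_i^T)^{-1}$.

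A *profile* assigns to each $p\in K$ two Lipschitz functions $y_p,\phi_p$ on $[0,\tau]$. They must vanish at both ends and depend continuously on $p$ in the uniform norm. A profile determines $x_p$ and $\theta_p$ through

$$
\dot x_p=Ax_p+Fy_p,\quad x_p(0)=x_p(\tau),\qquad \dot\theta_p=g(\theta_p,x_p,\phi_p),\quad\theta_p(0)=p.
$$

These functions are unique and continuous in $p$. The profile is *realized at $p$ by $\lambda_i$* if $y_p=S_i(\theta_p)\phi_p$, in which case $(x_p,\theta_p)$ solves (5) in closed loop.

The next lemma says that short pulses, to which a rate limited law can barely react, let one plant imitate any profile.

**Lemma 4.1.** *Given a profile, an index $i$ and $\eta>0$, there is a profile that is realized by $\lambda_i$ at every point of $K_i$ and whose trajectories satisfy $|x_p'-x_p|+|\theta_p'-\theta_p|<\eta$ on $[0,\tau]$ for all $p\in K$.*

*Proof.* Let $\chi:K\to[0,1]$ be continuous, equal to one on $K_i$ and to zero at distance at least $\rho\tau$ from $K_i$.

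Divide $[0,\tau]$ into $N$ equal intervals. Inside each, place a tent function supported on a fixed subinterval of length $\tau/N^2$. Choose its vector amplitude so that its integral equals that of $y_p-S_i(\theta_p)\phi_p$ over the interval. Let $\pi_p$ be the sum of the tents, and set

$$
\hat y_p=S_i(\theta_p)\phi_p+\pi_p,\qquad y_p'=y_p+\chi(p)(\hat y_p-y_p).
$$

The primitive $I(t)=\int_0^t(y_p'-y_p)$ vanishes at the grid points and is $O(1/N)$, uniformly in $p$. The function $\zeta=x_p'-x_p-FI$ is the periodic solution of $\dot\zeta=A\zeta+AFI$. Hence $x_p'-x_p=O(1/N)$.

Define $\theta_p'$ and $\phi_p'$ jointly by $\theta_p'(0)=p$ and

$$
\dot\theta_p'=g(\theta_p',x_p',\phi_p'),\qquad
\phi_p'=\phi_p+\chi(p)\,S_i^+(\theta_p')\big(\hat y_p-S_i(\theta_p')\phi_p\big).
$$

The last term is read as zero when $\chi(p)=0$. Otherwise it is well defined, because $|\theta_p'-p|\le\rho\tau$. The pair $(y_p',\phi_p')$ is a profile, and $S_i(\theta_p')\phi_p'=y_p'$ wherever $\chi(p)=1$.

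Outside the supports of the tents, $\phi_p'-\phi_p=O(|\theta_p'-\theta_p|)$. The arguments of $g$ then lie in a compact set independent of $N$, so

$$
|\dot\theta_p'-\dot\theta_p|\le c\,(|\theta_p'-\theta_p|+1/N)
$$

with $c$ independent of $N$ and $p$. On the supports, which have total length $\tau/N$, the left side is at most $2\rho$. Gronwall's lemma gives $\theta_p'-\theta_p=O(1/N)$. Take $N$ large. ∎

**Theorem 4.2.** *Let (5) satisfy (R). For every memoryless law with a finite rate limit, even one that reads $x$, there are a value of $\lambda$ and a periodic Lipschitz regressor for which the closed loop has a periodic solution with $e\not\equiv0$.*

*Proof.* Suppose not. Start from the profile $\phi_p=0$, $y_p=y_0\sin(2\pi kt/\tau)$. Since the transfer function is rational and nonzero, the integer $k\geq1$ and the vector $y_0$ can be chosen so that $Cx_p\not\equiv0$.

Apply Lemma 4.1 for $i=1,\dots,J$ in turn. We claim that after step $i$,

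$$
Cx_p\not\equiv0\ \text{ for all }p\in K,\qquad \theta_p(\tau)\ne p\ \text{ for all }p\in K_1\cup\dots\cup K_i.
$$

By compactness, the properties obtained before step $i$ hold with a uniform margin. They therefore survive step $i$ if $\eta$ is small. If $\theta_p(\tau)=p$ for some $p\in K_i$, the periodic extension of $(x_p,\theta_p,\phi_p)$ is a solution of the excluded kind for $\lambda_i$. This proves the claim.

After step $J$, the map $p\mapsto\theta_p(\tau)$ sends $K$ continuously into itself and has no fixed point. This contradicts Brouwer's theorem. ∎

**Remark 1.** The theorem covers saturation, static normalization and the modified projection operator of Tohidi and Yildiz (2020). The size of the offending regressor depends on the law. If bounds on $v$, $\Lambda$ and $e(0)$ are known in advance, the conventional law for (2) meets any rate limit once its gain is small enough. The theorem shows that no memoryless nonlinearity can replace such prior bounds.

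### 4.2. Laws without a rate limit

**Lemma 4.3.** *If a memoryless law $g(\theta,e,\phi)$ is convergent for (3), then $g(\theta,e,\phi)=G(\theta,e)\phi$ for all $\theta\in\Omega$, where $G$ is a locally Lipschitz matrix function.*

*Proof.* Fix $\theta_0\in\Omega$ and $e_0\ne0$. Put $x_0=-A^{-1}be_0$, so that $Cx_0=e_0$. Choose $\delta>0$ such that the closed $\delta$-ball about $\theta_0$ lies in $\Omega$. Let $\xi$ be a smooth, 1-periodic, $\mathbb R^d$-valued function with mean zero. For $p\in K$ write $z=p-\theta_0$, and define

$$
\varphi(p,\sigma)=\frac{e_0z}{\max(|z|^2,\delta^2)}+\Big(1-\frac{|z|}{\delta}\Big)_+\xi(\sigma),\qquad
X(p,e)=\int_0^1g\big(p,e,\varphi(p,\sigma)\big)\,d\sigma.
$$

The field $X(\cdot,e_0)$ has no zero with $|z|\ge\delta$. Such a zero would make $(x_0,p)$ an equilibrium with error $e_0$, for $\Lambda=1$, $\theta^*=\theta_0$ and the constant regressor $e_0z/|z|^2$.

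On $\partial K$ we have $\nu^TX\le0$ and $\nu^Tz>0$. The linear homotopy from $X(\cdot,e_0)$ to $-z$ therefore has no boundary zeros. Thus $X(\cdot,e_0)$ has degree $(-1)^d$ on the interior of $K$.

Suppose $X(\theta_0,e_0)\ne0$. Then the degree is also nonzero on a shell $U=\{\delta'<|z|<\delta\}$ with $\delta'>0$. Let $\mathcal B$ be an open ball about $x_0$ on which $Cq\ne0$. For $(p,q)\in\overline U\times\overline{\mathcal B}$, run the closed loop from $\theta(0)=p$, $x(0)=q$, with

$$
\phi(t)=\varphi(p,t/\tau),\qquad\theta^*=\theta_0,\qquad\Lambda=\delta^2/|z|^2.
$$

The mean of $\Lambda\phi^Tz$ is $e_0$. Hence, uniformly as $\tau\to0$,

$$
\tau^{-1}\big(\theta(\tau)-p,\ x(\tau)-q\big)\longrightarrow\big(X(p,Cq),\ A(q-x_0)\big).
$$

Deforming $Cq$ linearly to $e_0$ creates no boundary zero, because every zero has $q=x_0$. So the limit map has nonzero degree on $U\times\mathcal B$. For small $\tau$ the left side then has a zero in $U\times\mathcal B$. This is a periodic solution with $e(0)\ne0$, which contradicts convergence.

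We have shown that $\int_0^1g(\theta_0,e_0,\xi(\sigma))\,d\sigma=0$. By mollification this also holds for step functions $\xi$ with mean zero. Take $\xi$ with the values $\phi,-\phi$ on halves of the period, and then with the values $\phi_1,\phi_2,-\phi_1-\phi_2$ on thirds. It follows that $g(\theta_0,e_0,\cdot)$ is odd and additive. Being continuous, it is linear.

The case $e_0=0$ follows by continuity. The columns of $G$ are values of $g$, so they are locally Lipschitz. ∎

**Theorem 4.4.** *Model (3) admits a convergent memoryless law, with no rate limit imposed, if and only if $\operatorname{Re}H(j\omega)>0$ for all real $\omega$.*

*Proof.* Suppose the condition fails and a convergent law exists. Since $H(0)=1$ and $H$ has no imaginary zeros, $1/H(j\omega)=j\omega\alpha$ for some $\omega>0$ and real $\alpha$. Thus $e(t)=\delta\cos\omega t$ is the periodic response of $H$ to the input $\alpha\dot e$.

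Fix $\theta^*\in\Omega$, and take $G$ from Lemma 4.3. For small $\delta>0$, the equation

$$
\frac{d\Theta}{d\sigma}=\alpha\,G(\Theta,\sigma)\frac{\Theta-\theta^*}{|\Theta-\theta^*|^2}
$$

has a solution on $[-\delta,\delta]$ with values in $\Omega\setminus\{\theta^*\}$. Put $\theta(t)=\Theta(e(t))$ and $\phi=\alpha\dot e\,\tilde\theta/|\tilde\theta|^2$. Then $\dot\theta=G(\theta,e)\phi$ and $\phi^T\tilde\theta=\alpha\dot e$. This is a periodic solution with $\Lambda=1$ and nonzero error, a contradiction.

The converse is the classical argument. Let $\Pi$ be the nearest point projection onto $\overline\Omega$, and let $\zeta>0$ be the distance from $\overline\Omega$ to $\partial K$. Define

$$
g=-e\phi-|e\phi|\,(\theta-\Pi\theta)/\zeta.
$$

For a unit outward normal $\nu$ at $\theta\in\partial K$, we have $\Pi\theta+\zeta\nu\in K$. Hence $\nu^T(\theta-\Pi\theta)\ge\zeta$ and $\nu^Tg\le0$.

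Also $\tilde\theta^T(\theta-\Pi\theta)\ge0$. With $P$ and $l$ from Lemma 2.2, the function $V=x^TPx+\Lambda|\tilde\theta|^2$ therefore satisfies $\dot V\le-(l^Tx)^2$. The input of (3) is bounded, so $x$ and $\dot x$ are bounded, and Barbalat's lemma gives $l^Tx\to0$. The transfer function from the input to $l^Tx$ has no imaginary zeros, so Lemma 2.3 gives $e\to0$. ∎

## 5. A one-state algorithm

Let $\gamma(\sigma)=\mathcal P(\log\log\max(\sigma,3))$, with $\mathcal P$ from Lemma 2.1. For $\rho\in(0,\infty)$, put $\kappa=\rho/D$. The proposed law is

$$
\boxed{\ \dot\theta=\kappa\int_w^{w+\epsilon}\big(\gamma(\sigma)-\theta\big)\,d\sigma,\qquad
\dot w=\kappa\epsilon^2,\qquad \epsilon=\min(1,|e|)^d.\ }\tag{6}
$$

The scalar $w$ advances along a curve that passes exactly through $\theta^*$. As $w$ approaches such a passage, the error shrinks, and the search slows down too quickly to get past it. The double logarithm makes later passages slow enough to overcome the unknown plant constants. The integral makes the law Lipschitz, although $\gamma$ is only Hölder continuous.

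**Lemma 5.1.** *The law (6) is an adaptive law with memory one, and $|\dot\theta|\le\rho\epsilon\le\rho$.*

*Proof.* Since $\gamma$ is bounded, the right sides are Lipschitz in $(\theta,w,\epsilon)$ for $\theta\in K$ and $0\le\epsilon\le1$. Also $\epsilon$ is Lipschitz in $e$. Since $\gamma(\sigma)\in K$, the integrand has norm at most $D$ and satisfies $\nu^T(\gamma(\sigma)-\theta)\le0$ for each outward normal $\nu$ at $\theta$. ∎

In the next two lemmas, (6) is connected to a tunable system, and the initial state is fixed.

**Lemma 5.2.** *The solution exists for all $t\ge0$, and there is $c_0$ such that*

$$
|x(t)|\le c_0\exp\big(c_0(w(t)-w(0))\big).
$$

*Proof.* By (A3), for each $\theta$ there is $J$ with $A(\theta)+JC$ Hurwitz. Its Lyapunov equation and Young's inequality give $P\succ0$ and $c>0$ with

$$
A(\theta)^TP+PA(\theta)\prec-I+c\,C^TC.
$$

This inequality persists for nearby $\theta$ and is convex in $P$. A partition of unity gives a smooth $P(\theta)\succ0$ on $K$ that satisfies it with a single constant.

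Put $W=x^TP(\theta)x$. By (A2) and Lemma 5.1, for some $c\ge1$,

$$
\dot W\le-|x|^2+c\big(|e|^2+|x|(1+|e|)+\epsilon|x|^2\big).
$$

If $\epsilon\le1/(2c)$, then $|e|\le1$ and $\dot W\le-\tfrac12|x|^2+c+2c|x|$. This is negative whenever $W\ge W_0$, for a suitable constant $W_0\ge1$.

If $\epsilon>1/(2c)$, then $\dot w\ge\kappa/(4c^2)$, while $\dot W\le c'W$ whenever $W\ge W_0$.

In both cases,

$$
\frac{d}{dt}\log\max(W,W_0)\le c''\dot w.
$$

Integration gives the bound. Since $0\le\dot w\le\kappa$, there is no finite escape time. ∎

**Lemma 5.3.** *The state $w$ is bounded.*

*Proof.* Let $V$ be the square root of a quadratic Lyapunov function for $A(\theta^*)$, scaled so that $|e|\le V$. By (A1) and (A2), there are $a,L_1>0$ with

$$
\dot V\le-aV+L_1|\tilde\theta|(1+V).\tag{7}
$$

The law (6) gives

$$
\frac{d}{dt}|\tilde\theta|\le\kappa\epsilon\Big(\max_{w\le\sigma\le w+\epsilon}|\gamma(\sigma)-\theta^*|-|\tilde\theta|\Big).\tag{8}
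$$

Fix $\eta\in(0,1]$ so small that $\delta=h\eta^{1/d}$ satisfies $\delta\le a/(4L_1)$.

Suppose that $w(t)\to\infty$. Since $\mathcal P$ is periodic and onto, there are arbitrarily large $\bar w$ with $\gamma(\bar w)=\theta^*$. We show that $w$ cannot reach such a $\bar w$ if it is large enough. The constants $a,L_1,\eta,\delta,c_0$ do not depend on $\bar w$.

Put $w_1=\bar w^{\exp(-\eta)}$ and $w_2=w_1+D/\delta$. As $\bar w\to\infty$, both tend to infinity and both are $o(\bar w)$. Note that $\log\log w_1=\log\log\bar w-\eta$. For large $\bar w$, Lemma 2.1 gives

$$
|\gamma(\sigma)-\theta^*|\le\delta\qquad(w_1\le\sigma\le\bar w+1),\tag{9}
$$

$$
|\gamma(\sigma)-\theta^*|\le h\,(1-\sigma/\bar w)^{1/d}\qquad(\bar w/2\le\sigma\le\bar w).\tag{10}
$$

For (10) we used that the derivative of $\log\log\sigma$ is at most $1/\bar w$ on that interval.

*Step 1: the past transient decays.* While $w_1\le w\le\bar w$, inequalities (8), (9) and $\kappa\epsilon\ge\dot w$ give

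$$
(|\tilde\theta|-\delta)_+\le D\exp\big(-(w-w_1)\big).
$$

Hence $|\tilde\theta|\le2\delta$ while $w_2\le w\le\bar w$. On this range, (7) becomes

$$
\dot V\le-\tfrac a2V+L_1|\tilde\theta|\le-\tfrac a2(V-1).\tag{11}
$$

When $w$ reaches $w_2$, Lemma 5.2 gives $V\le\exp(o(\bar w))$. The passage from $w_2$ to $\bar w/2$ takes time at least $(\bar w/2-w_2)/\kappa$. Let $t_0$ be the first time at which $w=\bar w/2$. For large $\bar w$,

$$
V(t_0)\le1+\exp\Big(o(\bar w)-\frac{a\bar w}{4\kappa}\Big)\le2,\qquad|\tilde\theta(t_0)|\le2\delta\le2h.\tag{12}
$$

*Step 2: the search is trapped.* Define

$$
\Delta=(1-w/\bar w)^{1/d},\qquad M=5+16L_1h/a,\qquad\mu=M^d/\bar w.
$$

Take $\bar w$ so large that $\mu\le\min(1/2,\,a/(4\kappa))$. Since $\Delta(t_0)\ge1/2$, (12) gives $V/\Delta\le4$ and $|\tilde\theta|/\Delta\le4h$ at $t_0$.

Let $[t_0,t_1)$ be the maximal interval on which $\Delta>0$ and $V<M\Delta$. On it,

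$$
\epsilon\le V^d\le M^d\Delta^d=\mu(\bar w-w).
$$

This has two consequences. First, $w+\epsilon\le\bar w$, so by (10) the maximum in (8) is at most $h\Delta$. Second,

$$
0\le-\frac{\dot\Delta}{\Delta}=\frac{\kappa\epsilon^2}{d(\bar w-w)}\le\kappa\mu\epsilon.\tag{13}
$$

From (8) and (13),

$$
\frac{d}{dt}\frac{|\tilde\theta|}{\Delta}\le\kappa\epsilon\Big(h-\frac12\,\frac{|\tilde\theta|}{\Delta}\Big),
$$

so $|\tilde\theta|\le4h\Delta$ throughout the interval. From (11) and (13),

$$
\frac{d}{dt}\frac V\Delta\le-\frac a4\,\frac V\Delta+4L_1h,
$$

so $V/\Delta\le\max(4,\,16L_1h/a)\le M-1$.

Finally, (13) gives $\Delta(t)\ge\Delta(t_0)\exp(-\kappa(t-t_0))$. Neither condition defining the interval can therefore fail in finite time. Hence $t_1=\infty$ and $w(t)<\bar w$ for all $t$, a contradiction. ∎

**Theorem 5.4.** *Fix $K$ and $\rho>0$, and connect the law (6) to any system (4) satisfying (A1)–(A3). For every initial state with $\theta(0)\in K$:*

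1. *$\theta(t)\in K$ and $|\dot\theta(t)|\le\rho$ for all $t\ge0$;*
2. *$x$ and $w$ are bounded;*
3. *$e(t)\to0$, and $\theta(t)$ converges.*

*Proof.* The first two statements are Lemmas 5.1–5.3. Since $w$ is bounded, $\int_0^\infty\epsilon^2dt<\infty$. Since $x$ is bounded, so is $\dot e$, and $\epsilon^2$ is uniformly continuous. Barbalat's lemma gives $e\to0$.

Write $\dot\theta=\kappa\epsilon(\bar\gamma(t)-\theta)$, where $\bar\gamma(t)$ is the average of $\gamma$ over $[w,w+\epsilon]$, or $\gamma(w)$ if $\epsilon=0$. Then $\bar\gamma(t)\to\gamma(w(\infty))$. If $\int_0^\infty\epsilon\,dt<\infty$, then $\dot\theta$ is integrable. Otherwise $\theta(t)\to\gamma(w(\infty))$. In both cases $\theta$ converges. ∎

**Theorem 5.5.** *Under the assumptions of Section 3, the least memory of a convergent law with rate limit $\rho$ is as follows.*

1. *For the allocator (2) and every $\rho<\infty$, it is one.*
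2. *For the scalar model (3), it is zero if $\rho=\infty$ and $\operatorname{Re}H(j\omega)>0$ for all real $\omega$. In every other case it is one.*

*Proof.* For each bounded regressor, both models are tunable with a constant Hurwitz matrix $A(\theta)$. Theorem 5.4 shows that memory one suffices. Theorems 4.2 and 4.4 decide when memory zero suffices. ∎

**Remark 2.** Theorem 5.4 gives no useful bound on the transient. Exponential dependence on $d$ is in fact unavoidable for rate limited laws that do not read the regressor.

To see this, take $\dot e=-e+\phi^T\tilde\theta$, let $\Omega$ contain a ball of radius $R$, and feed such a law the constant error $e_0>0$ on $[0,T]$. The $e_0$-neighborhood of the resulting parameter path is covered by at most $1+\rho T/e_0$ balls of radius $2e_0$. If this number is below $(R/(2e_0))^d$, a volume comparison gives a point $\theta^*\in\Omega$ outside the neighborhood. The regressor $\phi=e_0\tilde\theta/|\tilde\theta|^2$ then has norm at most one and, from $e(0)=e_0$, keeps $e\equiv e_0$ on $[0,T]$.

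**Remark 3.** The lower bounds concern models in which the regressor is an arbitrary bounded signal. They are not asserted for the particular regressors generated inside a given feedback loop. Theorem 5.4 does apply to such loops, as the next section shows.

## 6. Application examples

### 6.1. Output feedback model reference control

Consider a minimum phase, single-input single-output linear plant with known order and relative degree. The plant may be unstable. Take a stable, minimum phase reference model of the same relative degree and no higher order, driven by a bounded command.

The standard controller is $u=\theta^T\phi$, where $\phi$ contains the command, the plant output, and filtered inputs and outputs. Its error equation is (Ioannou & Sun, 1996, Chapter 6)

$$
\dot x=A_cx+b_c\tilde\theta^T\phi,\qquad\phi=Ex+\phi_m(t),\qquad e=Cx.
$$

Here $\phi_m$ is bounded, $A_c$ is Hurwitz, and $H_c(s)=C(sI-A_c)^{-1}b_c$ is a nonzero multiple of the reference model.

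**Corollary 6.1.** *If the matching parameter $\theta^*$ lies in $K$, the law (6) keeps all signals bounded and drives the tracking error to zero. This holds for every rate limit $\rho>0$ and for either sign of the high frequency gain.*

*Proof.* The system has the form (4), with $A(\theta)=A_c+b_c\tilde\theta^TE$ and $f=b_c\tilde\theta^T\phi_m$. Conditions (A1) and (A2) are immediate.

For (A3), suppose that $A(\theta)x=\lambda x$ and $Cx=0$, with $\operatorname{Re}\lambda\ge0$. Then $x=(\lambda I-A_c)^{-1}b_c\,\tilde\theta^TEx$, so $H_c(\lambda)\,\tilde\theta^TEx=0$. Since $H_c(\lambda)\ne0$, we get $\tilde\theta^TEx=0$ and hence $x=0$. Apply Theorem 5.4. ∎

### 6.2. Control allocation without a search

For the allocator (2) with known $B$, passivity allows the additional state to be used more simply. Let $K$ be a box, and let $\theta^*$ lie in its inner box. Take $P,Q\succ0$ with $A_m^TP+PA_m=-Q$, a gain $\Gamma>0$, and element-wise rate limits $\rho_{ij}>0$. Put

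$$
Y=-ve^TPB,\qquad y=\max_{i,j}\frac{\Gamma|Y_{ij}|}{\rho_{ij}},\qquad\mu=\max(1,w),
$$

and use the law

$$
\dot\theta_{ij}=\frac{\Gamma\operatorname{Proj}(\theta_{ij},Y_{ij})}{\max(\mu,y)},\qquad\dot w=(y-\mu)_+.\tag{14}
$$

This is a form of dynamic normalization (Ioannou & Sun, 1996). With $w(0)=1$, it coincides with the conventional projection algorithm until that algorithm would violate a rate limit.

**Proposition 6.2.** *For every bounded $v$ and every initial state with $\theta(0)\in K$, the law (14) keeps $\theta\in K$ and $|\dot\theta_{ij}|\le\rho_{ij}$. All signals are bounded, $e\in L^2$, and $e\to0$. If $v$ is Lipschitz, then also $B\Lambda u-v\to0$.*

*Proof.* The limits follow from (1). Since $\theta$ and $v$ are bounded, so are $e$, $\dot e$ and $y$. Hence $w$ is nondecreasing and bounded.

Let $V=e^TPe/\mu+\Gamma^{-1}\sum_{i,j}\Lambda_j\tilde\theta_{ij}^2$. Using (1) and $\dot\mu\ge0$,

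$$
\dot V\le-\frac{e^TQe}{\mu}-2\Big(\frac1\mu-\frac1{\max(\mu,y)}\Big)\sum_{i,j}\Lambda_j\tilde\theta_{ij}Y_{ij}.
$$

The absolute value of the sum is at most a constant times $y$, and

$$
y\Big(\frac1\mu-\frac1{\max(\mu,y)}\Big)=\frac{(y-\mu)_+}{\mu}\le\dot w.
$$

Thus $\dot V\le-e^TQe/\mu+c\dot w$. Integration gives $e\in L^2$, and Barbalat's lemma gives $e\to0$.

If $v$ is Lipschitz, then $\dot e$ is uniformly continuous, so $\dot e\to0$. Therefore $B\Lambda u-v=\dot e-A_me\to0$. ∎

If $|v_i|\le M_i$, $|\dot v_i|\le L_i$, and $|\theta_{ij}|\le\theta^{\max}_{ij}$ on $K$, the actuator commands satisfy, at all times,

$$
|u_j|\le\sum_i\theta^{\max}_{ij}M_i,\qquad|\dot u_j|\le\sum_i\big(\theta^{\max}_{ij}L_i+\rho_{ij}M_i\big).
$$

Whenever these bounds lie within the actuator limits, (14) respects both limits and the allocation error tends to zero.

## 7. Summary

Among time-invariant, locally Lipschitz laws on a compact convex parameter set, a convergent rate limited law needs exactly one additional state. This was proved for the control allocator and for the scalar error model, with regressors of unknown bound. In the scalar model with unknown positive gain and no imaginary zeros, that state can be dispensed with only when there is no rate limit and the frequency response has positive real part.

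The law that attains the minimum depends only on the parameter set and the rate limit. It achieves zero asymptotic error for every noise-free tunable system, although its transients can be very long. For control allocation, a one-state normalization of the conventional projection algorithm achieves convergence without a search.
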